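\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\def\gstp{\textsc{GSTP}\xspace}
\def\mogstp{\textsc{MOGSTP}\xspace}
\def\cfc{\textsc{CFC}\xspace}
\def\OPT{\mathrm{OPT}}

\title{On Approximating Makespan-Optimal Solutions\\
for Generalized Sliding-Tile Puzzles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the generalized sliding-tile puzzle (\gstp), labeled tiles on a grid are rearranged through empty cells, called escorts, and a whole train of tiles may slide in one time step. Gozon and Yu proved that minimizing the makespan is NP-hard when the number of escorts grows polynomially with the grid. We prove that it is NP-hard to approximate the minimum makespan within \emph{any constant factor}, even with a \emph{single escort}. For every fixed $0<\epsilon<1$, the same holds on $m\times m$ grids with any prescribed number of escorts up to $m^{1-\epsilon}$. With between $m^\epsilon$ and $m^2-m^\epsilon$ escorts, we show that deciding whether three steps suffice is NP-complete, whereas two steps can always be decided in polynomial time. Consequently, every approximation ratio below $4/3$ is NP-hard for every prescribed number of escorts from $1$ to $m^2-m^\epsilon$.
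\end{abstract}

\section{Introduction}
A player of the $15$-puzzle rarely moves one tile at a time: a single push slides two or three tiles of a row toward the empty square. The \emph{generalized sliding-tile puzzle} (\gstp) of Gozon and Yu \cite{GY} takes such a push as its basic move. It is played on an arbitrarily large grid with one or more empty cells, called \emph{escorts}, and pushes that do not interfere may happen together. The cost of a solution is its number of time steps, or \emph{makespan}. With one escort, \gstp is the $(m^2-1)$-puzzle in the multi-tile metric.

\gstp models dense storage systems such as automated warehouses and garages. It differs from standard multi-agent pathfinding (MAPF) by the \emph{corner following constraint} (\cfc): a square cannot enter a cell while the previous occupant is leaving it sideways.

Gozon and Yu showed that makespan-optimal \gstp is NP-complete, also on grids $G$ with $\lfloor |G|^\epsilon\rfloor$ escorts, and that random instances can be solved within a constant factor of the optimum. This leaves two questions. Is the problem still hard with one escort? Can a constant factor be guaranteed on every instance? We answer both. In the following contributions, $0<\epsilon<1$ is fixed and the grid is $m\times m$. The number $k$ of escorts may be prescribed by any function of $m$ that is computable in time polynomial in $m$.
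\begin{itemize}
\item With a single escort, approximating the minimum makespan within any constant factor is NP-hard (Theorem~\ref{t:main}). The same is true for $1\le k\le m^{1-\epsilon}$ (Corollary~\ref{c:few}).
\item For $m^\epsilon\le k\le m^2-m^\epsilon$, and also without an enclosing grid, deciding whether the makespan is at most $3$ is NP-complete. Makespan at most $2$ is decidable in polynomial time (Theorem~\ref{t:three}).
\item Hence every ratio below $4/3$ is NP-hard throughout the range $1\le k\le m^2-m^\epsilon$ (Corollary~\ref{c:all}).
\end{itemize}

\section{Related Work}
For the classical $(m^2-1)$-puzzle, where one tile moves per step, Ratner and Warmuth \cite{RW} proved NP-hardness and gave a constant-factor approximation. Demaine and Rudoy \cite{DR} found a shorter hardness proof. For MAPF on rectangular grids without \cfc, Demaine et al.\ \cite{DFKMS} proved NP-hardness and gave a constant-factor approximation of the makespan. Thus the two closest relatives of \gstp both have the guarantee that Theorem~\ref{t:main} rules out, assuming $\mathrm P\ne\mathrm{NP}$. Without \cfc, hardness at constant makespan is known on general graphs, with a $4/3$ gap \cite{Ma}, and on grids \cite{EGK}.

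With \cfc, the closest results are those of \cite{GY} and its sequel \cite{GY2}. The sequel proves NP-completeness with one escort for \emph{colored} puzzles, in which many tiles are interchangeable, and notes that hardness of the labeled puzzle had been established only for many escorts. To our knowledge, neither NP-hardness of labeled \gstp with a bounded number of escorts nor any constant-factor inapproximability for it has appeared before.

Our main reduction starts from the 2-to-2 Games Theorem \cite{KMS17,DKKMS,BKS,KMS}. It borrows the folded $q$-ary long code and the decoding by influences of Khot et al.\ \cite{KKMO}, and the tuple construction of Khot and Regev \cite{KR}. Cutting a schedule into a bounded number of intervals resembles the coarsening of orderings in \cite{GMR}. The description of moves as escort jumps, and the use of tiles that have no time to spare, come from \cite{GY}. The main new ingredient is a geometric lemma (Lemma~\ref{l:trap}). It shows that a short plan can carry a typical tile far only if the rows and the columns near that tile are busy at the same time.

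\section{Preliminaries}
\subsection{The Generalized Sliding-Tile Puzzle}
The cells of the grid are the pairs $(x,y)\in\{0,\dots,m-1\}^2$, with $x$ increasing to the right and $y$ upward. An instance gives a start cell and a goal cell to each of $m^2-k$ labeled tiles. The starts are distinct, and so are the goals. In a step, every tile waits or moves to an adjacent cell, subject to two rules:
\begin{itemize}
\item No two tiles end the step in the same cell.
\item If a tile enters a cell that was occupied at the beginning of the step, the occupant leaves in the same direction.
\end{itemize}
The second rule combines \cfc with the ban on head-on collisions. A \emph{plan} is a sequence of steps after which all tiles are at their goals, and $\OPT$ is the least length of a plan. ``Without an enclosing grid'' means that finitely many tiles move in $\mathbb Z^2$.

\medskip
\noindent\textbf{MOGSTP}\\
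INSTANCE: A \gstp instance and an integer $K\ge1$.\\
QUESTION: Is $\OPT\le K$?
\medskip

An \emph{escort count} is a function $k(m)$ computable in time polynomial in $m$. Bounds on $k(m)$ need hold only for large $m$.

By the two rules, the tiles that move in a step form straight trains, each heading into its own escort. We view a train as a \emph{jump} of that escort, along a row or a column, to the rear of the train. A step therefore consists of at most $k$ jumps on disjoint segments, and a jump moves each tile by at most one cell. Every jump can be undone by the opposite jump. A \emph{line} is a row or a column.

\subsection{2-to-2 Games}
A \emph{game} consists of a bipartite multigraph $(U,V,E)$ without isolated vertices, a probability distribution $w$ on $E$ with positive rational values, and two permutations $\pi_e^1,\pi_e^2$ of $[R]=\{1,\dots,R\}$ for each edge $e$. A labeling $\ell:U\cup V\to[R]$ \emph{satisfies} $e=(u,v)$ if $\ell(v)=\pi^i_e(\ell(u))$ for some $i\in\{1,2\}$. The \emph{value} of the game is the largest weight of the edges satisfied by one labeling. The weight of a vertex is the total weight of its edges.

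\begin{theorem}[2-to-2 Games Theorem \cite{KMS17,DKKMS,BKS,KMS}]\label{t:22}
For every $\delta>0$ there is an $R$ such that it is NP-hard to distinguish games with label set $[R]$ and value at least $1-\delta$ from those with value at most $\delta$.
\end{theorem}

The theorem is often stated for 2-to-1 constraints. Doubling each label of the smaller alphabet gives the form above. We need the violated edges to be confined to a few vertices, which we arrange as in \cite{KR}.

\begin{lemma}\label{l:game}
For every $0<\eta<1$ there is an $R$ such that it is NP-hard to distinguish the following games with label set $[R]$.
\begin{itemize}
\item[] \emph{YES:} There are a set $U_0\subseteq U$ of weight at most $\eta$ and a labeling that satisfies every edge not incident to $U_0$.
\item[] \emph{NO:} The value is at most $\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
Apply Theorem~\ref{t:22} with $\delta=\eta^2/8$, and let $\Delta=\lceil2/\eta\rceil$. Draw $u\in U$ by weight, and then draw $\Delta$ edges $e_1,\dots,e_\Delta$ at $u$ independently by weight. The possible tuples are the new left vertices, weighted by their probabilities. A tuple has $\Delta$ edges of equal weight, which inherit the right endpoints and the permutations of $e_1,\dots,e_\Delta$.

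If a labeling violates weight at most $\delta$, give each tuple the label of its vertex $u$. The tuples containing a violated edge have weight at most $\Delta\delta\le\eta$.

Suppose instead that the old value is at most $\delta$, and fix a labeling of the new game. For an old edge $e$, let $A_e$ be the set of one or two left labels that satisfy $e$, given the label of its right endpoint. Put $\kappa=\Pr[A_{e_1}\cap A_{e_2}\ne\emptyset]$. Labeling each $u$ by a random element of $A_e$, for a random edge $e$ at $u$, satisfies expected weight at least $\kappa/2$. Hence $\kappa\le2\delta$. If a random tuple has $Z$ satisfied edges, then $\mathbb E[Z(Z-1)]\le\Delta^2\kappa$. Since $Z\le1+\sqrt{Z(Z-1)}$, the satisfied weight is $\mathbb E[Z]/\Delta\le1/\Delta+\sqrt{2\delta}\le\eta$.
\end{proof}

\subsection{Feasibility and Local Rearrangements}
Consider an $a\times b$ grid with $a,b\ge2$ and one escort. Every even permutation of the tiles that leaves the escort in place can be realized \cite{Wilson}, and $O(ab)$ steps suffice \cite{GY}. With two or more escorts, every instance has a plan of $O(ab)$ steps \cite{GY}. In particular, \mogstp is in NP.

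\begin{lemma}\label{l:local}
Let the escort be at $(0,0)$, and let $B$ be an $a\times a$ square of cells, $a\ge 2$, that avoids the bottom row. Any $3$-cycle of tiles in $B$ can be performed in $O(a^2)$ steps, with the escort and all other tiles ending where they began.
\end{lemma}
\begin{proof}
Jump along the bottom row to a column of $B$, and then up to the cell just below $B$. Neither jump touches $B$. Perform the $3$-cycle inside the rectangle formed by $B$ and the $a$ cells below it. Then undo the two jumps.
\end{proof}

\subsection{A Noise Stability Bound}\label{s:noise}
Let $q\ge2$, let $\Omega=\mathbb Z_q^2$, and let $I$ be a finite set. Elements of $\Omega^I$ are \emph{words}. A \emph{noisy pair} $(z,z^*)$ is drawn as follows. The word $z$ is uniform. Independently for each $c\in I$, a fair coin selects one of the two components of $z_c$, and $z^*_c$ is obtained by resampling that component uniformly. Thus $z^*$ is uniform as well, and $z_c$ and $z_c^*$ always agree in at least one component. Write $\mu(F)$ for the uniform measure of $F\subseteq\Omega^I$. For a permutation $\pi$ of $I$, put $(z\circ\pi)_c=z_{\pi(c)}$.

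\begin{theorem}[Consequence of {\cite[Theorem 3.1]{DMR}}]\label{t:noise}
For all $q\ge2$ and $\theta>0$ there is an integer $J=J(q,\theta)\ge1$, independent of $I$, with the following property. Each $F\subseteq\Omega^I$ can be assigned a list $L(F)\subseteq I$ of at most $J$ coordinates so that, whenever $\pi(L(F))\cap L(F')=\emptyset$ and $(z,z'\circ\pi)$ is a noisy pair,
\[
\Pr[z\in F,\ z'\in F']\le\bigl(\mu(F)\mu(F')\bigr)^{2/3}+\theta .
\]
\end{theorem}

Here is the translation. The theorem of Dinur, Mossel and Regev, which builds on \cite{MOO}, concerns product powers of a fixed symmetric Markov operator whose nontrivial eigenvalues have maximum absolute value $\rho<1$. For every $\theta>0$ it provides $D$ and $\tau>0$ with the following property. If no coordinate has degree-$D$ influence at least $\tau$ on the indicators of both sets, then their joint probability exceeds by at most $\theta$ that of two parallel half-lines of the same measures under $\rho$-correlated Gaussians. By Gaussian hypercontractivity \cite{OD}, the latter probability is at most $(\mu(F)\mu(F'))^{1/(1+\rho)}$. Our operator on $\Omega$ is the average of the two projections that average out one component. Its nontrivial eigenvalues are $1/2$ and $0$, so $\rho=1/2$. Take $L(F)$ to be the set of coordinates of degree-$D$ influence at least $\tau$. These influences sum to at most $D$, so $|L(F)|\le D/\tau$.

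\section{Inapproximability of \mogstp}
This section proves our main result.

\begin{theorem}\label{t:main}
For every constant $A\ge33$, it is NP-hard to distinguish feasible single-escort instances on $m\times m$ grids with $\OPT\le33m$ from those with $\OPT>Am$. Hence single-escort \mogstp is NP-complete, and its optimum is NP-hard to approximate within any constant factor.
\end{theorem}

We outline the reduction, describe its gadgets, and then prove its two directions.

\subsection{Proof Outline}
Almost all tiles start at their goals. Certain tiles, the \emph{passengers}, must travel far. Shifting a whole line by one cell takes only four steps, however many passengers are on it. The task is therefore to share these shifts.

The rows are divided into zones, and so are the columns. Suppose we shift the rows of a zone one after another from bottom to top, and in alternation shift the columns of another zone from left to right. A passenger in both zones is carried along a long staircase, provided that its row and its column take their turns together. Each line is shifted only a little, so such a \emph{sweep} is cheap. We encode a game so that a good labeling gives four sweeps, which between them pick up every passenger outside a few zones.

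For the converse we must handle arbitrary plans. By pigeonhole, a short plan has a distance scale to which it devotes very few jumps. We show that a typical passenger can cross this scale only if its starting row and its starting column lie in busy regions at the same time. At any time, few lines lie in busy regions. By Theorem~\ref{t:noise}, such small sets rarely meet at a passenger unless they reveal a good labeling.

\subsection{Gadgets}
Fix a game. The gadgets use integers $q$, $N$ and $M$, specified in Sec.~\ref{s:spec}. Let $I=[R]\times\{1,2\}$, and let $Q=q^{4R}$ be the number of words in $\Omega^I$. Each edge $e$ defines a permutation $\pi_e(\ell,i)=(\pi_e^i(\ell),i)$ of $I$.

\paragraph{Zone (Gadget).}
Let $\mathbf1$ be the word all of whose components are $1$. The words split into $Q/q$ orbits $\{z+a\mathbf1:0\le a<q\}$, and we fix a representative $z$ of each. A \emph{zone} for this orbit is a band of $4qM$ consecutive parallel lines, with local coordinates $-qM,\dots,3qM-1$. For $0\le a<q$, the line at $aM$ is the \emph{word line} of $z+a\mathbf1$. The line at $qM$ is the \emph{highway}.

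\paragraph{Block (Gadget).}
A \emph{block} consists of $Q/q$ consecutive zones, one for each orbit. It has $4QM$ lines, including one word line for each word. Each $u\in U$ receives $\lceil Nw(u)\rceil$ blocks of rows, and each $v\in V$ receives $\lceil Nw(v)\rceil$ blocks of columns. The row blocks are packed consecutively starting at row $0$, and the column blocks starting at column $0$.

\paragraph{Passenger (Gadget).}
A \emph{station} is a cell whose two coordinates are multiples of $M$. We create one passenger for every choice of
\begin{itemize}
\item an edge $e=(u,v)$, a block of $u$ and a block of $v$, and
\item words $z,z'$ such that $z_c$ and $z'_{\pi_e(c)}$ agree in at least one component for every $c\in I$.
\end{itemize}
Its \emph{origin} $o$ is the station where the row of $z$ in the first block meets the column of $z'$ in the second. Its \emph{destination} $t$ is the station with local coordinates $(2qM,qM)$ in the same two zones.

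Number the passengers $1,\dots,P$. The number $P$ does not depend on $M$, and we will have $M>P+1$. The \emph{platform} of passenger $p$ at a station $x$ is the cell $x+(p,p)$. Passenger $p$ is the tile that starts on its platform at $o$. Its goal, and those of two \emph{partner} tiles, are given by the cycle
\begin{equation}\label{e:cycle}
o+(p,p)\ \to\ t+(p,p+1)\ \to\ t+(p+1,p)\ \to\ o+(p,p).
\end{equation}
These cycles are disjoint. No platform or partner lies on a line through a station.

\subsection{Complete Specification}\label{s:spec}
Given $A$, define the following constants, in this order:
\begin{gather*}
C=\lceil8A\rceil,\qquad \Lambda=120C,\qquad H=\Lambda^{11},\qquad \Gamma=40\Lambda H,\qquad S=40\Lambda^2,\\
q=\Gamma^S,\qquad J=J\Bigl(q,\frac1{20H}\Bigr),\qquad \eta=\min\Bigl\{\frac1q,\ \frac1{10H^2J^2}\Bigr\}.
\end{gather*}
Take a game from Lemma~\ref{l:game} with this $\eta$. Then $R$ and $Q$ are constants too. Put $N=\lceil(|U|+|V|)/\eta\rceil$. There are at most $2N$ row blocks, at most $2N$ column blocks, and at most $3N$ blocks in total. Let $M=c_0HP^3$ for a sufficiently large absolute integer constant $c_0$, and let
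\[
m=8NQM .
\]
All blocks fit in the $m\times m$ grid. The only escort starts and ends at $(0,0)$, and every tile outside the cycles \eqref{e:cycle} starts at its goal. The instance has polynomial size. It is feasible because a product of $3$-cycles is even.

\subsection{From a Labeling to a Short Plan}
\begin{lemma}\label{l:yes}
If the game is a YES instance, then $\OPT\le33m$.
\end{lemma}
\begin{proof}
The four jumps $(0,0)\to(m-1,0)\to(m-1,y)\to(0,y)\to(0,0)$ shift the interior of row $y$ one cell to the right. Apart from that row, they affect only the boundary of the grid. A column can be shifted upward in the same way. A \emph{ride} consists of $M$ such shifts of one word line or highway, and takes $4M$ steps.

A ride does not disturb partners, or passengers on platforms. Any of the passengers waiting at stations of the line can use it to advance to the next station. To board at station $x$, passenger $p$ is moved to $x+(p,0)$ if the line is a row, or to $x+(0,p)$ if it is a column. This is done by a $3$-cycle whose third cell is $x$. The passenger alights in the same way. By Lemma~\ref{l:local}, each boarding or alighting takes $O(P^2)$ steps.

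Let $\ell$ and $U_0$ be as in Lemma~\ref{l:game}. We first bring every passenger to its destination, paying no attention to tiles other than passengers and partners.

\emph{Sweeps.} We perform one sweep for each $(i,j)\in\{1,2\}^2$. In a block of a vertex $x\in U\cup V$, define the \emph{clock} of the word line of $z$ to be the $j$th component of $z_{(\ell(x),i)}$. Consecutive word lines in a zone have consecutive clocks modulo $q$. The sweep has rounds $h=0,\dots,2q-1$. In round $h$, we run a ride on every word row with clock $h \bmod q$, and then on every word column with clock $(h+1)\bmod q$.

Consider a passenger for an edge $e=(u,v)$ with $u\notin U_0$. For some $i$ we have $\pi_e(\ell(u),i)=(\ell(v),i)$. So $z_{(\ell(u),i)}$ and $z'_{(\ell(v),i)}$ agree in some component $j$. The passenger waits for sweep $(i,j)$, in which its row and its column have the same clock $h\in\{0,\dots,q-1\}$. In round $h$ it rides one station to the right, reaching a column with clock $h+1$, and then one station up. Both of its lines now have clock $h+1$, so it can repeat this in the next round. It stops as soon as it reaches a highway, which happens within $q$ rounds. The four sweeps use $8Q$ rides per block.

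\emph{Remaining passengers.} The vertices of $U_0$ have at most $\eta N+|U|\le2\eta N$ blocks. Run $q$ rides on each word row of these blocks. This takes their passengers to highway columns, using at most $2\eta NQq\le2NQ$ rides.

\emph{Highways.} Run $q$ rides on every highway column, and then $2q$ rides on every highway row. This delivers all passengers, using at most $2Q$ rides per block.

Altogether there are at most $3N\cdot10Q+2NQ=32NQ$ rides, and each passenger takes at most $3q$ of them. Let $\sigma$ be the permutation of cells performed so far. It fixes the partner cells and sends each $o+(p,p)$ to $t+(p,p)$. For every passenger, now perform the $3$-cycle
\[
t+(p,p)\to t+(p,p+1)\to t+(p+1,p)\to t+(p,p).
\]
Then undo all the jumps of $\sigma$ in reverse order. The net effect is the conjugate of these $3$-cycles by $\sigma$, which is exactly the product of the cycles \eqref{e:cycle}. The plan has length at most
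\[
2\cdot4M\cdot32NQ+O(qP^3)=32m+O(qP^3).
\]
Since $m\ge c_0qP^3$, this is at most $33m$ when $c_0$ is large enough.
\end{proof}

\subsection{A Lower Bound for Arbitrary Plans}
Fix any plan. Nothing in this subsection depends on the number of escorts or on the extent of the grid outside the blocks. List the jumps of the plan chronologically, ordering those of a single step arbitrarily. The \emph{jumps of a row block} are the horizontal jumps in its rows. The jumps of a column block are the vertical jumps in its columns. Each jump belongs to at most one block.

Let $X$ be a set of jumps of one block. For a line $y$ of the block and a real number $r>0$, let $X(y,r)$ count the jumps of $X$ on lines within distance $r$ of $y$. A word line $y$ is \emph{$\lambda$-dense for $X$} if $X(y,r)\ge\lambda r$ for some $r\ge M$. The next lemma is the Hardy--Littlewood maximal inequality in this setting.

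\begin{lemma}\label{l:max}
The fraction of the word lines of a block that are $\lambda$-dense for $X$ is at most $6|X|/(\lambda QM)$.
\end{lemma}
\begin{proof}
Choose a witnessing interval $[y-r,y+r]$ for each dense line, and take a minimal subfamily with the same union. No point lies in three of its intervals, so their radii sum to at most $2|X|/\lambda$. An interval of radius $r\ge M$ contains at most $3r/M$ word lines. Hence at most $6|X|/(\lambda M)$ of the $Q$ word lines are dense.
\end{proof}

\paragraph{Epochs.}
Now let $X$ be the set of all jumps of a block. Cut the chronological list into $H$ consecutive, possibly empty intervals, each containing at most $\lceil|X|/H\rceil$ jumps of $X$. These intervals are the \emph{epochs} of the block, and $X_i$ denotes the part of $X$ in epoch $i$. A word line is \emph{busy} in epoch $i$ if it is $\frac1{4\Lambda}$-dense for $X_i$. For a row block and a column block, the common refinement of their epochs consists of at most $2H$ intervals, which we call \emph{periods}.

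\paragraph{Scales.}
To a jump of $X_i$ on line $y$ we assign two \emph{radii},
\[
r_1=\max\{r>0:X(y,r)\ge\Lambda r\},\qquad
r_2=\max\{r>0:X_i(y,r)\ge r/(2\Lambda)\}.
\]
The maxima exist because the counts are positive, bounded and nondecreasing in $r$. For $1\le s\le S$, the jump is \emph{$s$-special} if one of its radii lies in $[M\Gamma^{s-1},M\Gamma^s)$. A jump is $s$-special for at most two values of $s$.

\begin{lemma}\label{l:trap}
Fix $1\le s\le S$ and a passenger with origin $(x_0,y_0)$. Let $X$ and $Y$ be the sets of jumps of its row block and its column block. The following conditions cannot all hold.
\begin{itemize}
\item[(a)] Row $y_0$ is not $\frac\Lambda2$-dense for $X$, and column $x_0$ is not $\frac\Lambda2$-dense for $Y$.
\item[(b)] Neither line is $\frac1{40\Lambda}$-dense for the $s$-special jumps of its block.
\item[(c)] There is no period in which both lines are busy.
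\end{itemize}
\end{lemma}
\begin{proof}
Assume that they all hold. Put $d=M\Gamma^s\le qM$ and $d'=d/\Gamma$, and write ``special'' for $s$-special. The passenger starts within $M$ of its origin in each coordinate. Its goal is outside the box $|x-x_0|\le d$, $|y-y_0|\le d$. Consider its moves up to and including its first exit from this box. There are at least $d-M\ge d/2$ of them. Each horizontal move is caused by a jump of $X$ on a row within $d$ of $y_0$, and each vertical move by a jump of $Y$ on a column within $d$ of $x_0$. We will show that there are fewer than $d/2$ such moves.

Fix a period, contained in row epoch $i$ and column epoch $j$. By (c), one of the two lines is not busy in it. We treat the case that $x_0$ is not busy. The other case follows by exchanging rows and columns.

Take a non-special jump of $X$ on a row $y$ with $|y-y_0|\le d$. If its radius $r_1$ were at least $d$, then $X(y_0,2r_1)\ge X(y,r_1)\ge\Lambda r_1$, contrary to (a). So $r_1<d$. As the jump is not special, in fact $r_1<d'$. Therefore
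\begin{equation}\label{e:row}
X(y,r)<\Lambda r\qquad\text{for all }r\ge d'.
\end{equation}
Similarly, take a non-special jump of $Y_j$ on a column $x$ with $|x-x_0|\le d$. If its radius $r_2$ were at least $d$, then $Y_j(x_0,2r_2)\ge r_2/(2\Lambda)$, and $x_0$ would be busy. So $r_2<d'$, and
\begin{equation}\label{e:col}
Y_j(x,r)<r/(2\Lambda)\qquad\text{for all }r\ge d'.
\end{equation}

Among the moves under consideration, suppose that $a$ horizontal moves and $b$ vertical moves occur in this period. Let $a^*$ and $b^*$ of them, respectively, be caused by special jumps. The rows of the $a$ horizontal moves are within distance $b$ of one another. So either all these moves are special, or \eqref{e:row} applies to the row of one of them, with $r=b+d'$, and bounds their total number. The vertical moves are bounded in the same way by \eqref{e:col}. Hence
\[
a\le a^*+\Lambda(b+d'),\qquad b\le b^*+\frac{a+d'}{2\Lambda}.
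\]
Put $g=a^*+b^*+d'$. Substituting the second inequality into the first gives
\[
a\le2a^*+2\Lambda b^*+(2\Lambda+1)d'\le3\Lambda g .
\]
The second inequality then gives $b\le3g$. Thus $a+b\le4\Lambda g$.

Finally, sum over the at most $2H$ periods. By (b), the numbers $a^*$ sum to at most $d/(40\Lambda)$, and so do the numbers $b^*$. The total number of moves is at most
\[
4\Lambda\Bigl(\frac{2d}{40\Lambda}+\frac{2Hd}{\Gamma}\Bigr)=\frac{2d}5<\frac d2,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{l:no}
If the game is a NO instance, then in every plan the blocks have more than $Am$ jumps in total.
\end{lemma}
\begin{proof}
Suppose they have at most $Am\le CNQM$ jumps. For each vertex $x$, select one of its blocks with the fewest jumps, and write this number of jumps as $c(x)QM$. Since $x$ has at least $Nw(x)$ blocks,
\begin{equation}\label{e:avg}
\mathop{\mathbb E}_{(u,v)\sim w}\,[c(u)+c(v)]\le C .
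\end{equation}
Let $c_s(x)QM$ be the number of $s$-special jumps of the selected block. Then $\sum_sc_s(x)\le2c(x)$, so we can fix an $s$ with
\begin{equation}\label{e:scale}
\mathop{\mathbb E}_{(u,v)\sim w}\,[c_s(u)+c_s(v)]\le2C/S .
\end{equation}

Draw an edge $e=(u,v)$ from $w$, and draw words $z,z'$ so that $(z,z'\circ\pi_e)$ is a noisy pair. Together with the selected blocks of $u$ and $v$, they specify a passenger. Given $e$, its origin row is uniform among the word lines of its block, and so is its origin column. We show that it satisfies (a)--(c) with positive probability, contradicting Lemma~\ref{l:trap}.

By Lemma~\ref{l:max} and \eqref{e:avg}, condition (a) fails with probability at most $12C/\Lambda=1/10$. By Lemma~\ref{l:max} and \eqref{e:scale}, condition (b) fails with probability at most $6\cdot40\Lambda\cdot2C/S=1/10$.

For (c), let $F^x_i$ be the set of words whose line in the selected block of $x$ is busy in epoch $i$. Call $e$ \emph{expensive} if $c(u)+c(v)>10C$. By \eqref{e:avg}, this has probability at most $1/10$. If $e$ is not expensive, each epoch of either block contains at most $10CQM/H$ jumps of that block, because $H$ divides $M$. Lemma~\ref{l:max} then gives
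\[
\mu(F^u_i),\ \mu(F^v_j)\le\frac{6\cdot4\Lambda\cdot10C}{H}=\frac{2\Lambda^2}H\qquad\text{for all }i,j.
\]

Call $e$ \emph{matched} if $\pi_e(L(F^u_i))\cap L(F^v_j)\ne\emptyset$ for some $i,j$, where the lists are those of Theorem~\ref{t:noise}. At each vertex $x$, at most $HJ$ labels occur as first entries of coordinates in $\bigcup_iL(F^x_i)$. Give $x$ one of these labels uniformly at random, or any label if there is none. Each matched edge is then satisfied with probability at least $(HJ)^{-2}$. The value of the game is at most $\eta$, so $e$ is matched with probability at most $\eta H^2J^2\le1/10$.

Now fix an edge that is neither expensive nor matched. The periods of its two blocks do not depend on $z$ or $z'$. By Theorem~\ref{t:noise} and a union bound over the periods, (c) fails with conditional probability at most
\[
2H\Bigl(\Bigl(\frac{2\Lambda^2}H\Bigr)^{4/3}+\frac1{20H}\Bigr)=\frac{2^{7/3}}\Lambda+\frac1{10}\le\frac2{10}.
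\]
Altogether, the probability that one of (a)--(c) fails is at most $6/10$.
\end{proof}

\subsection{Completing the Reductions}
\begin{proof}[Proof of Theorem~\ref{t:main}]
The construction takes polynomial time. A YES game gives $\OPT\le33m$ by Lemma~\ref{l:yes}. With one escort a step contains at most one jump, so a NO game gives $\OPT>Am$ by Lemma~\ref{l:no}. Lemma~\ref{l:game} completes the proof.
\end{proof}

The escort ends in a corner. After rotating the grid and renaming the tiles, the goal is therefore the usual row-major configuration.

\begin{corollary}\label{c:few}
Fix $0<\epsilon<1$ and an escort count with $1\le k(m)\le m^{1-\epsilon}$. On $m\times m$ grids with exactly $k(m)$ escorts, approximating $\OPT$ within any constant factor is NP-hard.
\end{corollary}
\begin{proof}
Let the instance above have side $m_0$. Put $m=m_0^{\lceil1/\epsilon\rceil}$ and $k=k(m)$, so that $km_0\le m$. Place $k$ copies of the instance along the diagonal, each with its own escort. Fill all other cells with tiles that start at their goals. For a YES game, the copies can be solved in parallel in at most $33m_0$ steps. For a NO game, Lemma~\ref{l:no} applies to every copy. The copies share no row or column, so every plan has more than $kAm_0$ jumps, and hence more than $Am_0$ steps.
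\end{proof}

\section{Intractability at Makespan Three}
When escorts are plentiful, a local construction shows that the problem is already hard at the smallest makespan for which this is possible, assuming $\mathrm P\ne\mathrm{NP}$.

\begin{theorem}\label{t:three}
\mogstp is solvable in polynomial time for $K\le2$. For $K=3$ it is NP-complete without an enclosing grid. It is also NP-complete for $K=3$ on $m\times m$ grids with exactly $k(m)$ escorts, for any fixed $0<\epsilon<1$ and any escort count with $m^\epsilon\le k(m)\le m^2-m^\epsilon$.
\end{theorem}

\subsection{Makespan Two}
\begin{lemma}\label{l:two}
\mogstp with $K\le2$ is solvable in polynomial time.
\end{lemma}
\begin{proof}
For $K=1$ all paths are determined. For $K=2$ we reduce to 2-SAT. Introduce a variable for each two-step path of a tile from its start to its goal, except for paths that wait twice. Forbid choosing two paths of the same tile, or two conflicting paths of different tiles. A tile that does not start at its goal has at most two paths, and we require one of them.

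A tile $T$ that starts at its goal rests if none of its variables is chosen. A path of another tile conflicts with the resting $T$ exactly when it enters the cell of $T$ in the first step. In that case $T$ must leave in the same direction and then return, and we add this implication. All clauses have at most two literals, and the satisfying assignments correspond to the two-step plans.
\end{proof}

\subsection{Gadgets}
A cell $(x,y)$ is even or odd according to the parity of $x+y$. With diagonal adjacency, the even cells form a square lattice. All plans below have three steps.

\paragraph{Wire (Gadget).}
A \emph{wire} is a directed path in this lattice, with one tile for each edge $u\to v$. The $2\times2$ square containing $u$ and $v$ has two odd cells, which we name $s$ and $z$. The tile starts at $s$ and has goal $g=v+z-s$. Since $g-s=2(v-s)+(u-s)$, it must move in every step, using only the directions $v-s$ and $u-s$. So it is at $u$ or $v$ at time $1$. We call the tile \emph{on} if it is at $u$, in which case it must be at $z$ at time $2$. If a tile is on, then so is its predecessor in the wire, whose other choice is occupied.

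In the intended plans, a wire is either \emph{on}, with every tile following $s,u,z,g$, or \emph{off}, with every tile following $s,v,z,g$. All wire tiles start on odd cells and never wait. Hence none of them enters a cell just vacated by another, and they can conflict only by occupying the same cell at the same time.

On a straight run, the names $s,z$ may be assigned arbitrarily: different edges have different odd cells and different goals. Suppose a wire bends at $c$ from the diagonal direction $\alpha$ to the direction $\beta$. The two edges at $c$ share one odd cell. We make it the $z$ of the earlier edge and the $s$ of the later one. Their goals are then $c+\beta$ and $c+\beta+\alpha$. The other goals of the two runs have the forms $c-i\alpha\pm\beta$ with $i\ge1$ and $c+j\beta\pm\alpha$ with $j\ge2$. All these cells are distinct. So a wire whose bends and non-adjacent runs are far apart has no conflict in either state.

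A wire that begins with a straight run may be \emph{plugged}. If $u$ and $s$ belong to its first edge, the plug is a tile going from $2u-s$ to $2s-u$. It must be at $u$ at time $1$ and at $s$ at time $2$. It thus prevents the first tile from being on. It is compatible with the off state, since it starts on an unused odd cell, $s$ is free at time $2$, and its goal $v-(z-s)$ is not the goal of a wire tile.

Table~\ref{tab:ends} lists the wire tiles of the next two gadgets. Each starred tile is repeated by translation along its diagonal, away from the gadget, to form a straight run.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Gadget & Wire & $u\to v$ & $s$ & $z$ & $g$\\ \hline
Variable & $1$ & $(0,0)\to(1,1)$ & $(0,1)$ & $(1,0)$ & $(2,0)$\\
 & $1^*$ & $(1,1)\to(2,2)$ & $(2,1)$ & $(1,2)$ & $(1,3)$\\
 & $2^*$ & $(0,0)\to(-1,1)$ & $(-1,0)$ & $(0,1)$ & $(0,2)$\\
 & $3$ & $(2,0)\to(1,-1)$ & $(2,-1)$ & $(1,0)$ & $(0,0)$\\
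 & $3^*$ & $(1,-1)\to(0,-2)$ & $(0,-1)$ & $(1,-2)$ & $(1,-3)$\\ \hline
Clause & $1^*$ & $(-2,2)\to(-1,3)$ & $(-1,2)$ & $(-2,3)$ & $(-2,4)$\\
 & $2$ & $(2,0)\to(1,1)$ & $(1,0)$ & $(2,1)$ & $(2,2)$\\
 & $2^*$ & $(3,1)\to(2,0)$ & $(2,1)$ & $(3,0)$ & $(3,-1)$\\
 & $3^*$ & $(2,-2)\to(1,-1)$ & $(2,-1)$ & $(1,-2)$ & $(0,-2)$\\ \hline
\end{tabular}
\caption{The three wires leaving a variable and the three wires entering a clause.}
\label{tab:ends}
\end{table}

\paragraph{Variable (Gadget).}
This gadget consists of the beginnings of three wires.

\begin{lemma}\label{l:var}
If the first tile of wire $1$ is on, then the first tiles of wires $2$ and $3$ are not on. Conversely, it is possible to have wire $1$ on and wires $2,3$ off, or wire $1$ off and wires $2,3$ on.
\end{lemma}
\begin{proof}
When on, the first tiles of wires $1$ and $2$ both need $(0,0)$ at time $1$. Those of wires $1$ and $3$ both need $(1,0)$ at time $2$. For the converse, let the first tiles of wires $1$ and $3$ use the path $s,v,2v-s,g$ when off. At time $2$ this puts them at $(2,1)$ and $(0,-1)$, respectively, and neither cell is the $z$ of any tile. Table~\ref{tab:ends} shows no other coincidence between different wires at equal times.
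\end{proof}

\paragraph{Clause (Gadget).}
This gadget consists of the ends of three wires, whose last tiles we call $W_1,W_2,W_3$, and of three further tiles:
\[
T_0:(0,0)\to(1,1),\qquad T_1:(0,2)\to(-1,0),\qquad T_2:(-1,-1)\to(1,0).
\]
The tile $T_1$ must move left or down in every step, and $T_2$ must move right or up in every step.

\begin{lemma}\label{l:clause}
In every three-step plan, one of $W_1,W_2,W_3$ is on. Conversely, if each of the three wires is on or off, and at least one is on, then $T_0,T_1,T_2$ can be routed.
\end{lemma}
\begin{proof}
The tile $T_0$ moves exactly twice, and its first move occurs in step $1$ or $2$. There are three cases.

Suppose that its first move is upward, to $(0,1)$. Since $T_1$ cannot move upward, $T_1$ is not at $(0,1)$ at time $1$. So $T_1$ moves left into $(-1,2)$ in step $1$. This forces $W_1$ to move left, and $W_1$ is on.

Suppose that $T_0$ moves right in step $1$. This forces $W_2$ to move right, and $W_2$ is on.

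Otherwise $T_0$ enters $(1,0)$ in step $2$ and leaves it upward in step $3$. Then $T_2$ must enter $(1,0)$ from below, so it moved right into $(1,-1)$ in step $2$. Since $W_3$ cannot move right, it was not at $(1,-1)$ at time $1$, and $W_3$ is on.

For the converse, pick a wire that is on, and use the following positions at times $1$ and $2$.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Wire that is on & $T_0$ & $T_1$ & $T_2$\\ \hline
$1$ & $(0,1),\ (1,1)$ & $(-1,2),\ (-1,1)$ & $(0,-1),\ (0,0)$\\
$2$ & $(1,0),\ (1,1)$ & $(0,1),\ (-1,1)$ & $(0,-1),\ (0,0)$\\
$3$ & $(0,0),\ (1,0)$ & $(0,1),\ (-1,1)$ & $(0,-1),\ (1,-1)$\\ \hline
\end{tabular}
\end{center}
These paths stay in $[-1,1]\times[-1,2]$. By Table~\ref{tab:ends}, the wire tiles do not conflict with each other. They occupy this rectangle only at $(-1,2)$ and $(1,0)$ at time $0$, at $(1,1)$ at time $1$ if $W_2$ is off, and at $(1,-1)$ at time $1$ if $W_3$ is off. So no two tiles meet. A tile enters a just-vacated cell only in the following situations, all of which are legal. In the first row, $T_1$ follows $W_1$ to the left, and $T_0$ follows $W_2$ to the right if $W_2$ is off. In the second row, $T_0$ follows $W_2$ to the right. In the third row, $T_2$ follows $T_0$ upward.
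\end{proof}

\subsection{Complete Specification and Reductions}
\begin{proof}[Proof of Theorem~\ref{t:three}]
Lemma~\ref{l:two} covers $K\le2$, and membership in NP for $K=3$ is clear. For hardness we use the following NP-complete form of satisfiability \cite{DJPSY}. The variable--clause incidence graph is planar, every clause has two or three literals, and every variable has one literal that occurs once and one that occurs twice.

The incidence graph has maximum degree three. It therefore has a planar orthogonal grid drawing of polynomial size, computable in polynomial time \cite{Valiant}. Place this drawing in the lattice of even cells, magnify it by a large constant, and replace each vertex by its gadget. Near each vertex, join the straight runs of the gadget to the incident edges in cyclic order. The magnification leaves room to keep bends and non-adjacent runs far apart outside the gadgets. At a variable, rotate the correspondence so that wire $1$ represents the literal that occurs once. At a clause with two literals, cut off the unused wire and plug it.

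Given a satisfying assignment, turn on exactly the wires of true literals. Lemmas~\ref{l:var} and~\ref{l:clause} give a three-step plan. Conversely, in any three-step plan each clause has a wire whose last tile is on. Its first tile is then on too, so the wire is not plugged. Make its literal true. By Lemma~\ref{l:var}, these choices are consistent, and they satisfy the formula. This proves hardness without an enclosing grid.

The construction and its intended paths fit in an $L\times L$ square with $L$ polynomial. Put $m=L^{\lceil3/\epsilon\rceil}$. Then $L^2\le k(m)\le m^2-L^2$. So we can add tiles outside the square, each starting at its goal, until exactly $k(m)$ cells of the $m\times m$ grid are empty. The intended plans remain valid. The converse direction is unaffected by additional tiles or by a boundary.
\end{proof}

\begin{corollary}\label{c:all}
Fix $0<\epsilon<1$ and an escort count with $1\le k(m)\le m^2-m^\epsilon$. On $m\times m$ grids with exactly $k(m)$ escorts, \mogstp is NP-complete, and approximating $\OPT$ within any factor below $4/3$ is NP-hard.
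\end{corollary}
\begin{proof}
From a SAT instance, construct both the single-escort instance of Theorem~\ref{t:main}, with $A=66$, and the unpadded three-step instance above. Let $L$ bound the sides of both, and put $m=L^{\lceil3/\epsilon\rceil}$. If $k(m)\le L^2$, then $k(m)$ diagonal copies of the first instance fit in the grid. The proof of Corollary~\ref{c:few} then gives a gap of $2$. Otherwise $L^2<k(m)\le m^2-L^2$, and we pad the second instance. It is feasible, and its optimum is at most $3$ if the formula is satisfiable and at least $4$ if it is not.
\end{proof}

\section{Conclusion and Discussion}
Unless $\mathrm P=\mathrm{NP}$, the constant-factor guarantee known for random \gstp instances cannot be extended to all instances. This holds for one escort, and for any prescribed number up to $m^{1-\epsilon}$. For larger numbers of escorts, up to $m^2-m^\epsilon$, we have ruled out only the ratios below $4/3$. The main reduction depends on line shifts being scarce, so it does not settle whether a constant ratio is attainable with $m$ or more escorts. It also remains open how fast the best ratio for a single escort must grow with $m$.

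\end{document}
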